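# Predicting a Descending Price Auction with Unequal Decrements Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The descending auction of Su, Abernethy, Schoenebeck and Subramanian reaches the maximum market-clearing price vector (MCP) of a unit-demand market with $m$ goods by cutting all prices in the maximally skewed set by a common amount. Its whole price path can be computed in time $O(m^4)$. We ask what happens when every unsold good falls by its own decrement and buyers respond myopically. As the decrements shrink in fixed proportions, the prices converge to a piecewise linear path. On this path the falling goods still form the maximally skewed set, and the endpoint is still the maximum MCP. Nevertheless, for inputs written in binary, deciding whether the auction ends by a given deadline is PSPACE-complete. This holds even if all decrements are within a factor $1+\eta_0$ of each other, for any fixed $\eta_0>0$, and the answer does not depend on tie-breaking. The hardness persists for the limit path, which has $2^{\Theta(m)}$ linear pieces in the worst case.

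## 1 Introduction

Advertising slots, freight loads and perishable lots are often sold in markets where each buyer wants one of several different goods. Such a *matching market* always has market-clearing prices, and they form a lattice [17]. The ascending auction of Demange, Gale and Sotomayor (DGS) finds the minimum MCP [6]. The maximum MCP, which sellers prefer, is the natural target of a Dutch auction.

There are two ways to run a Dutch auction for many goods. In the centralized one, due to Su et al. [21], an auctioneer finds the *maximally skewed set* of goods and lowers its prices together until some demand changes. At most $m^2$ rounds occur, so anyone who knows the valuations can quickly forecast every price and the closing time. In the decentralized one, of the kind studied by Crawford and Knoer [5] and by Mishra and Garg [14], a seller without a customer simply lowers her price a little. Su et al. use this approximate kind of auction as their benchmark.

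Their count of rounds relies on all falling prices dropping by the same amount. Independent sellers have no reason to agree on a decrement, which leads to our question.

> If every good has its own decrement, can we still forecast the auction? In particular, can we tell when it will end?

There are good reasons to expect so. For small decrements the process follows the gradient flow of a convex function. It preserves the order of price vectors, it forgets how ties were broken, and its endpoint solves an assignment problem. The answer is nevertheless no, unless P = PSPACE.

### 1.1 Our contribution

Our main result, Theorem 4, is that deciding whether the auction meets a deadline is PSPACE-complete, even for nearly equal decrements. The same holds in the limit of small decrements. There it is also PSPACE-hard to decide whether a given buyer ever demands a given good. The limit path can have exponentially many pieces (Theorem 3).

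Two supporting results show that the hardness is not caused by rounding or tie-breaking. Theorem 1 identifies the limit path and ties it to the maximally skewed set. Theorem 2 shows that, for comparable decrements, every run stays within $O(m)$ decrements of this path at all times.

The hard markets use exponentially large numbers and many distinct decrements. Some use of large numbers is unavoidable, since the auction can be simulated in pseudo-polynomial time. With a fixed number of distinct decrements, the limit path is computable in polynomial time. Our gap in closing times is additive, and we claim no hardness of multiplicative approximation.

## 2 Related Work

Auctions that move a set of prices by a common amount are well understood. Murota, Shioura and Yang [16] express the number of unit steps of the steepest such auctions as an $\ell_\infty$ distance. Shioura [19] bounds the number of long steps, and Eickhoff et al. [8] compute each step faster. Ben-Zwi [2] and Murota and Shioura [15] study which sets may be moved. These results cover substitutes valuations, but not decrements that depend on the good.

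For decentralized auctions, the classical guarantees concern the final prices [6, 14]. Theorem 2 gives a guarantee of the same type for the whole path. A general perturbation bound for polyhedral gradient flows is due to Sharifnassab, Tsitsiklis and Golestani [18]. Leshno and Pradelski [12] show that memoryless dynamics in assignment games can converge exponentially slowly, which concerns duration rather than predictability. Our description of the limit uses the level sets of a minimum-norm point, following Fujishige [10], and our upper bound on rounds extends the counting in [19, 21].

The closest work in spirit shows that some algorithms for easy problems have trajectories that are hard to predict. Examples are the simplex method [1, 7, 9] and online gradient descent [4]. Those reductions use a pivoting rule or a changing sequence of objectives. Our limit process has one fixed convex objective and makes no discrete choices. We know of no earlier hardness result for it. One step of our reduction is the standard doubling that turns constraints $\pm z_h\pm z_j\le c$ into difference constraints [13].

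## 3 Preliminaries and Problem Formulation

**Matching market.** There is a set $\mathcal M$ of $m$ goods and a set $\mathcal B$ of $m$ buyers, with valuations $v_{ij}\ge0$. Buying nothing is represented by a null good $0$ of value and price zero. At prices $p$, buyer $i$ *demands* the goods in
$$D_i(p)=\arg\max_{j\in\mathcal M\cup\{0\}}(v_{ij}-p_j).$$
The vector $p$ is an MCP if some bijection $\mathcal B\to\mathcal M$ gives every buyer a demanded good. The maximum MCP $P^*$ exists and is non-negative [17]. As in [21], the opening prices are $P^0_j=\max_i v_{ij}$, so $P^0\ge P^*$. For a vector $x$ we write $x(S)=\sum_{j\in S}x_j$.

**Skewness.** For $S\subseteq\mathcal M$, let $N(S)$ be the set of buyers who demand a good in $S$. When $p$ is not an MCP, the *maximally skewed set* is the set of least size among those maximizing $|S|-|N(S)|$ [21].

**Clocks.** Good $j$ has a speed $\alpha_j>0$. A tick lasts $\varepsilon$ units of time, so the decrement of $j$ is $\varepsilon\alpha_j$. Put
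$$w_j=1/\alpha_j,\qquad W=w(\mathcal M),\qquad \kappa=W\alpha_{\max}.$$
For nearly equal speeds, $\kappa$ is close to $m$.

## 4 Descending Auctions with Unequal Clocks

### 4.1 Framework

**Algorithm 1 (tick auction).** Start at $P^0$ with every buyer holding the null good, and repeat:

1. While some buyer strictly prefers an unheld good to the one she holds, let any such buyer take any such good and release her old one.
2. If all goods are held, stop.
3. During one tick, lower the price of each unheld good $j$ by $\varepsilon\alpha_j$.

We interpolate prices linearly within a tick and keep them constant after the end. The following notion covers both this process and its limit.

**Definition 1.** A Lipschitz path $p(t)$ is *$\delta$-admissible for $\mathcal B'\subseteq\mathcal B$* if the following holds for almost every $t$. Each $i\in\mathcal B'$ has *shares* $\pi_i$, a probability distribution on the goods in $\mathcal M\cup\{0\}$ whose utility at $p(t)$ is within $\delta$ of her best, such that
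$$w_j\dot p_j=\sum_{i\in\mathcal B'}\pi_{ij}-1\qquad(j\in\mathcal M).$$

**Lemma 1.** *Let $p$ be $\delta$-admissible for $\mathcal B'$, and let $q$ be $\delta'$-admissible for $\mathcal B''\subseteq\mathcal B'$, on a common interval starting at $0$. If $q(0)\le p(0)$, then $q_j(t)\le p_j(t)+\kappa(\delta+\delta')$ for all $j$ and $t$.*

In particular, at most one path from $P^0$ is $0$-admissible for $\mathcal B$. We call it the *limit path*. It is the classical tâtonnement in which price $j$ falls at $\alpha_j$ times the excess supply of $j$.

### 4.2 Choice of Rates and the Skewed Set

Let $X(p)$ be the set of excess supply vectors $x_j=1-\sum_i\pi_{ij}$, where each $\pi_i$ is a distribution on $D_i(p)$.

**Algorithm 2 (limit auction).** Start at $P^0$ and repeat the following *round*:

1. Let $x$ minimize $\sum_j\alpha_jx_j^2$ over $X(p)$, with shares $\pi$. If $x=0$, stop.
2. Put $y_j=\alpha_jx_j$ and $y_0=0$. Lower each price $p_j$ at rate $y_j$, until some buyer demands a good with larger $y$ than the goods in her shares.

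**Lemma 2.** *In every round $x\ge0$, and the goods with $x_j>0$ form the maximally skewed set. For every $\theta>0$, the set $S=\{j:y_j\ge\theta\}$ satisfies $x(S)=|S|-|N(S)|$.*

Thus, at given prices, the sellers jointly lower the same goods as the auctioneer of [21]. Only the rates within that set differ.

## 5 Final Price, Number of Rounds, and Complexity

All proofs are in Appendix B.

### 5.1 Reaching the Maximum MCP

**Theorem 1.** *Algorithm 2 traces the limit path and stops at $P^*$ at a finite time $T^*$. With $r$ distinct speeds it has at most $m\cdot\min\{2^m,(m+1)^r\}$ rounds. For fixed $r$ and rational data, it runs in polynomial time.*

**Theorem 2.** *Let $\delta=\varepsilon\alpha_{\max}$. Every run of Algorithm 1 stays within $\kappa\delta$ of the limit path, in every price and at all times. It ends at a time $T_\varepsilon$ with $|T_\varepsilon-T^*|\le2W\kappa\delta$.*

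### 5.2 The Number of Rounds Can Be Exponential

**Theorem 3.** *For every $\eta_0>0$ and $k\ge1$, there is a market with $m=8k+4$ goods and $\alpha_{\max}/\alpha_{\min}\le1+\eta_0$ on which Algorithm 2 has at least $2^k$ rounds.*

### 5.3 Complexity of Forecasting

**Theorem 4.** *Fix $\eta_0>0$. Consider markets with integer valuations and rational speeds satisfying $\alpha_{\max}/\alpha_{\min}\le1+\eta_0$. All numbers, including an integer deadline $K$, are given in binary.*

*(a) For $\varepsilon=1$, it is PSPACE-complete to distinguish "every run of Algorithm 1 ends within $K$ ticks" from "no run does". This remains true for integer decrements.*

*(b) It is PSPACE-complete to distinguish $T^*\le K$ from $T^*\ge K+1$.*

*(c) It is PSPACE-hard to decide whether a given buyer ever demands a given good on the limit path.*

#### 5.3.1 Design of the hard markets

Two identical goods that share one buyer fall at half their clock speed. If all speeds are close to $1$, we can subtract the common drift $1/2$, and each such pair looks like a particle driven by a small constant force. When a pair becomes cheap enough to attract the buyer of another pair, the first slows down and the second speeds up. One particle is then pushing another.

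**Definition 2.** A *particle system* consists of forces $g\in\mathbb R^d$, a polyhedron $C\subseteq\mathbb R^d$ given by constraints $\pm z_h\pm z_j\le c$ (including $\pm2z_j\le c$), and a starting point in $C$. Its *motion* is the Lipschitz path in $C$ with $\dot z=g+\nu$ almost everywhere. Here the *contact force* $\nu$ is a non-negative combination of the inward normals of the tight constraints. *Free flight* is the path $z(0)+tg$.

The motion exists, is unique, and satisfies $\|\dot z\|_2\le\|g\|_2$. This is [3, Theorem 3.1] for the maximal monotone operator given by the normal cone of $C$ minus $g$. To identify a motion, it therefore suffices to exhibit a feasible path with valid contact forces.

We use two gadgets of two particles each, specified in Appendix A. A *rewind* clamps a subsystem into a prescribed state and releases it at a prescribed time. It makes the subsystem run twice, so $k$ nested rewinds give $2^k$ runs. A *gate* computes NAND on bits stored as positions.

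A convex gradient flow never increases the distance between two trajectories, so signals cannot be amplified. Our gate shrinks them by a factor of 8. Iterating a circuit exponentially often would therefore leave no usable signal. We instead evaluate a quantified Boolean formula recursively. Gates then fire exponentially many times, but each signal passes through only polynomially many of them.

**Lemma 3.** *From a quantified Boolean formula one can compute in polynomial time a rational particle system, an integer $T\ge1$, a rational $s\in(0,1]$, and two particles $u,o$ with the following properties. The particle $o$ has force $0$, starts at $0$, and occurs only in the constraint $u\le o$.*

- *If the formula is true, then $o(T)\ge s/12$.*
- *If it is false, then $o(t)=0$ and $u(t)\le-s/8$ for all $t\ge0$.*

#### 5.3.2 From particles to prices

Given a system with $d$ particles, form $2d$ *types* $a=(j,\sigma)$ with $\sigma=\pm1$. Put
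$$Z_a(t)=\sigma\,(z_j(t)-z_j(0)),\qquad G_a=\sigma g_j.$$
A constraint $\sigma z_h+\tau z_j\le c$ with initial slack $\Delta$ gives two arcs of length $\Delta$, namely $(h,\sigma)\to(j,-\tau)$ and $(j,\tau)\to(h,-\sigma)$. Among parallel arcs we keep a shortest one. Every arc $a\to b$ satisfies $Z_a-Z_b\le\Delta_{ab}$, with equality when its constraint is tight.

For parameters $\eta>0$ and $V_a$, the market has $m=4d$ goods and buyers:

- Each type $a$ has two identical goods of speed $1+\eta G_a$.
- Each type $b$ has one buyer, its *owner*. She values type $b$ at $V_b$, type $a$ at $V_a-\eta\Delta_{ab}/2$ for each arc $a\to b$, and all other goods at $0$.
- There are $2d$ *idle* buyers, who value every good at $0$.

The opening price of type $a$ is $V_a$. By symmetry and uniqueness, its two goods have a common price $p_a(t)$ on the limit path.

**Lemma 4.** *Let $T\ge1$, and let $\Lambda$ be an upper bound on $d$, $T$, $\|g\|_1$ and all initial slacks. Suppose that $\eta\le1/(8\Lambda^2)$ and that $V_a\ge T$ for all $a$. Put*
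$$\hat p_a(t)=V_a-\tfrac12\big(t+\eta Z_a(t)\big),\qquad E=136\,\eta^2\Lambda^4 .$$
*Then $p_a\ge\hat p_a-E$ on $[0,8T]$, and $p_a\le\hat p_a+E$ on $[0,T]$.*

The particles appear in the prices at scale $\eta$, while the error has order $\eta^2$.

## 6 Conclusions and Future Work

With small unequal decrements, a descending auction still lowers the maximally skewed set and still approaches the maximum MCP. Its course, however, can encode any polynomial-space computation. Three questions remain. First, our speeds are finely tuned, and we do not know whether random speeds give polynomially many rounds in expectation. Second, the dependence on $r$ in Theorem 1 may not be optimal. Third, we do not know whether the exact problem in Theorem 4(c) lies in PSPACE.

## References

[1] I. Adler, C. Papadimitriou, A. Rubinstein. On simplex pivoting rules and complexity theory. IPCO, 2014.

[2] O. Ben-Zwi. Walrasian's characterization and a universal ascending auction. arXiv:1605.03826.

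[3] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[4] V. Chatziafratis, T. Roughgarden, J. Wang. On the computational power of online gradient descent. COLT, 2019.

[5] V. Crawford, E. Knoer. Job matching with heterogeneous firms and workers. *Econometrica* 49, 1981.

[6] G. Demange, D. Gale, M. Sotomayor. Multi-item auctions. *J. Political Economy* 94, 1986.

[7] Y. Disser, M. Skutella. The simplex algorithm is NP-mighty. SODA, 2015.

[8] K. Eickhoff, M. Neuwohner, B. Peis, N. Rieken, L. Vargas Koch, L. Végh. Faster dynamic auctions via polymatroid sum. arXiv:2310.08454.

[9] J. Fearnley, R. Savani. The complexity of the simplex method. STOC, 2015.

[10] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5, 1980.

[11] M. Kozlov, S. Tarasov, L. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Math. Doklady* 20, 1979.

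[12] J. Leshno, B. Pradelski. The importance of memory for price discovery in decentralized markets. *Games Econ. Behav.* 125, 2021.

[13] A. Miné. The octagon abstract domain. *Higher-Order and Symbolic Computation* 19, 2006.

[14] D. Mishra, R. Garg. Descending price multi-item auctions. *J. Math. Economics* 42, 2006.

[15] K. Murota, A. Shioura. Extension of excess demand ascending auction to multi-demand bidder model by discrete convex analysis approach. arXiv:2604.27765.

[16] K. Murota, A. Shioura, Z. Yang. Time bounds for iterative auctions: a unified approach by discrete convex analysis. *Discrete Optimization* 19, 2016.

[17] L. Shapley, M. Shubik. The assignment game I: the core. *Int. J. Game Theory* 1, 1971.

[18] A. Sharifnassab, J. Tsitsiklis, S. J. Golestani. Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. *IEEE Trans. Automatic Control* 65, 2020.

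[19] A. Shioura. Algorithms for L-convex function minimization: connection between discrete convex analysis and other research fields. *J. Oper. Res. Soc. Japan* 60, 2017.

[20] L. Stockmeyer, A. Meyer. Word problems requiring exponential time. STOC, 1973.

[21] S.-T. Su, J. Abernethy, G. Schoenebeck, V. Subramanian. A descending price auction for matching markets. arXiv:1607.04710.

## Appendix A: Details of the Gadgets

### A.1 The rewind

A rewind is specified by a non-empty set $J$ of particles, a target $\bar z\in\mathbb R^J$ that satisfies the constraints among $J$, a time $t_0\ge1$, and a positive number $L\ge\|g_J\|_1$. Put $\Gamma=L+(|J|+1)Lt_0$.

Add a *clamp* $\rho$ with force $-\Gamma$ and an *opener* $\rho'$ with force $\Gamma+2L$, subject to
$$|z_j-\bar z_j|\le\rho\quad(j\in J),\qquad\rho'\le\rho.$$
Choose their starting points so that, in free flight, $\rho(t_0)=Lt_0$ and $\rho'(t_0+1)=0$.

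**Lemma 5.**

*(a) On $[0,t_0]$, free flight of the pair satisfies the new constraints as long as $\|z_J-\bar z\|_\infty\le Lt_0$.*

*(b) Suppose that at time $t_0$ the pair is in its free-flight position and $J$ is in any feasible position. Then the system formed by $J$ and the pair has $z_J=\bar z$ and $\rho=\rho'=0$ at time $t_0+1$.*

*(c) From that state, if the particles of $J$ move at speed at most $L$, the pair moves as $\rho=\rho'=L(t-t_0-1)$ and exerts no force on $J$.*

### A.2 The gate

A *register* is a particle with force $0$ that starts at $1$ and is constrained to $[-1,1]$. It holds the bit 1 *with margin $s$* if its position is at least $s$, and the bit 0 with margin $s$ if its position is at most $-s$.

A gate has a time slot $[t_1,t_1+1]$, a parameter $s\in(0,1]$, one or two input registers, and one or two other registers as outputs. Let $\ell\in\{2,3\}$ be one plus the number of outputs, and write $\theta=2(t-t_1)-1$.

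Add a *pusher* $u$ with force $2\ell$ and a *brake* $u'$ with force $-96/s$, subject to
$$u\le z_j\ \text{ for inputs } j,\qquad u\le-z_j\ \text{ for outputs } j,\qquad u\le u'.$$
Choose their starting points so that, in free flight, $u=-1$ at time $t_1$ and $u'=1$ when $\theta=s/8$.

**Lemma 6.** *Suppose that at time $t_1$ the pair is in its free-flight position, the outputs are at $1$, and the inputs hold bits with margin $s$. Suppose that no other force acts on these particles during the slot. Then at time $t_1+1$ each output holds the NAND of the inputs with margin $s/8$. Before and after the slot, the pair's own motion has $u<-1$, so it exerts no force on the registers, wherever they are.*

A gate may spoil its inputs. However, a one-input gate is a negation, and two successive negations can duplicate a bit. An unused register supplies the constant 1. Hence any Boolean circuit can be implemented with linear overhead, one gate per slot, so that each stored bit is read at most once.

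## Appendix B: Proofs

### B.1 Proof of Lemma 1

Let $e=q-p$ and $e_0=0$. Let $\pi$ and $\pi'$ be the shares for $p$ and $q$. Call $A\subseteq\mathcal M$ *separated* if $e_j>e_k+\delta+\delta'$ for all $j\in A$ and all $k\notin A$, including $k=0$.

Suppose that $\pi'_{ij}>0$ and $\pi_{ik}>0$. Then
$$v_{ij}-q_j\ge v_{ik}-q_k-\delta',\qquad v_{ik}-p_k\ge v_{ij}-p_j-\delta.$$
Adding these gives $e_j\le e_k+\delta+\delta'$. So if $A$ is separated, each $i\in\mathcal B''$ has $\pi'_i(A)=0$ or $\pi_i(A)=1$. In either case $\pi_i'(A)\le\pi_i(A)$, and therefore
$$\frac{d}{dt}\sum_{j\in A}w_je_j=\sum_{i\in\mathcal B''}\pi'_i(A)-\sum_{i\in\mathcal B'}\pi_i(A)\le0.\tag{1}$$

Fix $\gamma>(\delta+\delta')/w_{\min}$ and define
$$\psi(\omega)=\gamma\omega\Big(W+\frac{w_{\min}-\omega}{2}\Big),\qquad\Phi(t)=\max_{A\subseteq\mathcal M}\Big[\sum_{j\in A}w_je_j(t)-\psi(w(A))\Big].$$
The function $\Phi$ is Lipschitz and non-negative, and $\Phi(0)=0$.

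Let $A$ be a maximizer, and put $c=W+w_{\min}/2-w(A)\ge w_{\min}/2$. Comparing $A$ with $A\setminus\{j\}$ and with $A\cup\{k\}$ gives
$$e_j\ge\gamma(c+w_j/2)\quad(j\in A),\qquad e_k\le\gamma(c-w_k/2)\quad(k\in\mathcal M\setminus A).$$
Thus $e_j-e_k$ and $e_j-e_0$ are both at least $\gamma w_{\min}$, so $A$ is separated.

For almost every $t$, the derivative of $\Phi$ equals that of a maximizing term. By (1), $\Phi\equiv0$. Taking $A=\{j\}$ gives $e_j\le\psi(w_j)/w_j\le\gamma W$. Now let $\gamma$ decrease to $(\delta+\delta')/w_{\min}$. ∎

### B.2 Proof of Lemma 2

The derivative of $\sum_j\alpha_jx_j^2$ with respect to $\pi_{ij}$ is $-2y_j$. By convexity, shares are optimal if and only if

$(\ast)$ every buyer $i$ uses only goods that maximize $y$ over $D_i(p)$.

During a round, the goods that a buyer uses gain utility at a common rate, and the round ends as soon as a faster good catches up with them. So $x\in X(p)$ throughout the round, including its endpoint. Condition $(\ast)$ holds before the endpoint and fails at it.

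Let $S=\{j:y_j<0\}$. By $(\ast)$, a buyer uses $S$ only if $D_i(p)\subseteq S$. Hence $x(S)\ge\bar x(S)$ for every $\bar x\in X(p)$. If $X(p)$ contains a non-negative vector, this forces $S=\emptyset$. At $P^0$ every buyer demands the null good, so the all-ones vector lies in $X(P^0)$. In each later round, the previous $x$ is such a vector. Thus $x\ge0$ always.

For every $S\subseteq\mathcal M$ and $\bar x\in X(p)$ we have
$$\bar x(S)\ge|S|-|N(S)|.\tag{2}$$
If $S=\{j:y_j\ge\theta\}$ with $\theta>0$, then by $(\ast)$ every buyer in $N(S)$ uses only goods of $S$. So $x$ attains equality in (2).

Finally, let $S^*$ be the support of $x$. For any $S$,
$$|S|-|N(S)|\le x(S)\le x(S^*)=|S^*|-|N(S^*)|,$$
and equality requires $S\supseteq S^*$. Hence $S^*$ is the maximally skewed set. ∎

### B.3 Proof of Theorem 1

By B.2, the path of Algorithm 2 is $0$-admissible. So is the constant path at $P^*$. Lemma 1 gives $p(t)\ge P^*$, so every round has finite length.

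To count rounds, list the goods by decreasing $y_j$ and concatenate the plane vectors $(w_j,x_j)$, starting from the origin. This gives the graph of a concave non-decreasing function $h$ on $[0,W]$. It satisfies $x(S)\le h(w(S))$ for every $S$, and $\int (h')^2=\sum_j\alpha_jx_j^2$.

The *corners* of $h$ are the points $(w(S),x(S))$ for the non-empty sets $S=\{j:y_j\ge\theta\}$ with $\theta>0$. Among concave non-decreasing functions that vanish at $0$ and lie on or above these corners, $h$ is the least.

Let $\tilde x$ and $\tilde h$ be the minimizer and its function at the end of the round. At those prices $x\in X(p)$. By Lemma 2 and (2), each corner of $\tilde h$ satisfies
$$\tilde x(S)=|S|-|N(S)|\le x(S)\le h(w(S)).$$
Hence $\tilde h\le h$. Since $(\ast)$ fails for $x$, the objective has strictly decreased, so $\tilde h\ne h$. Some corner of $h$ therefore lies strictly above $\tilde h$, and it can never be a corner again.

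By Lemma 2, every corner has its height in $\{1,\dots,m\}$. Its abscissa is a subset sum of $w$, and there are at most $\min\{2^m,(m+1)^r\}$ of these. This bounds the number of rounds.

At termination $0\in X(p)$, so the shares form a doubly stochastic matrix. By Birkhoff's theorem $p$ is an MCP. Since $p\ge P^*$, we get $p=P^*$.

Each round solves a convex quadratic program determined by the demand sets and the speeds, which takes polynomial time [11]. So $y$ has polynomial bit length. The length of the round is a utility difference divided by a difference of two entries of $y$. Each round thus adds only polynomially many bits to a common denominator of the prices, which stay in a bounded range. For fixed $r$, the total time is polynomial. ∎

### B.4 Proof of Theorem 2

Let $q$ be the price path of a run, and let $U_i$ be the utility of the good that buyer $i$ holds. It starts at $0$ and never decreases.

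We claim that $v_{ij}-q_j\le U_i+\delta$ at all times. This holds at $P^0$. The price $q_j$ changes only during a tick at whose start $j$ is unheld and $v_{ij}-q_j\le U_i$ for all $i$. It then falls by at most $\delta$, which proves the claim.

So $q$ is $\delta$-admissible, with the holdings as shares. Applying Lemma 1 in both directions gives $\|q-p\|_\infty\le\kappa\delta$.

The sum $\sum_jw_jq_j$ falls at rate at least $1$ before $T_\varepsilon$ and is constant afterwards. The same holds for $\sum_jw_jp_j$ and $T^*$, because $x(\mathcal M)$ is a positive integer in every round by Lemma 2. The two sums never differ by more than $W\kappa\delta$. Hence $|T_\varepsilon-T^*|\le2W\kappa\delta$. ∎

### B.5 Proof of Lemma 5

(a) On $[0,t_0]$, free flight has $\rho\ge Lt_0$ and $\rho'<0$.

(b) The constraints force $\rho\ge0$, so the opener flies freely until time $t_0+1$. Let $R$ be the Euclidean norm of $(z_J-\bar z,\rho)$. Feasibility gives $R\le\sqrt{|J|+1}\,\rho$.

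The point $(\bar z,0)$ is feasible for $J$ and the clamp. So the contact force has non-positive inner product with $(z_J-\bar z,\rho)$. Almost everywhere,
$$R\dot R\le g_J\cdot(z_J-\bar z)-\Gamma\rho\le-(\Gamma-L)\rho\le-\sqrt{|J|+1}\,Lt_0\,R.$$
Since $R(t_0)\le\sqrt{|J|+1}\,Lt_0$, we get $R(t_0+1)=0$.

(c) A contact force of $\Gamma+L$ between opener and clamp gives both of them velocity $L$. The remaining constraints hold because $|z_j-\bar z_j|\le L(t-t_0-1)$. ∎

### B.6 Proof of Lemma 6

Let $c_j$ be the positions of the inputs at time $t_1$. From then on, the pusher carries the outputs, at position $-u$, and every input that it has reached, at position $u$. A group of $n'$ particles, counting the pusher, moves at speed $2\ell/n'$, with contact force $2\ell/n'$ on each carried register. Summing the displacements gives $\ell(u+1)+\sum_j(u-c_j)^+=2\ell(t-t_1)$, that is,
$$u+\frac1\ell\sum_j(u-c_j)^+=\theta.\tag{3}$$
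In particular $-1\le u\le\theta$.

In free flight, the brake passes $1$ at $\theta=s/8$ and $-1$ at $\theta=s/6$. It therefore meets the pusher at some $\theta\in[s/8,s/6]$, no later than time $t_1+7/12$. Up to then, no register is pressed against its bounds.

After the meeting, the pair moves together with velocity $\ell-48/s\le-45$, and the registers stay where they are. So $u<-1$ from time $t_1+1$ on. Before $t_1$, free flight has $u<-1$ and $u'>1$.

If all inputs are at least $s$, then (3) gives $u=\theta\ge s/8$ at the meeting. If some input is at most $-s$, then $u+(u+s)/\ell\le s/6$, so
$$u\le\frac{\ell/6-1}{\ell+1}\,s\le-\frac s8 .$$
The outputs are left at $-u$, as required. ∎

### B.7 Proof of Lemma 3

Write the formula as $Q_n\xi_n\cdots Q_1\xi_1\,\varphi$. Put $F_0=\varphi$ and $F_k(\xi_{k+1},\dots,\xi_n)=Q_k\xi_k\,F_{k-1}$.

**Construction.** We build nested systems $\Sigma_0\subset\dots\subset\Sigma_n$. The system $\Sigma_k$ has new input registers $I_k$ for $\xi_{k+1},\dots,\xi_n$, a new output register $O_k$, and a working interval $[t_k^-,t_k^+]$. We set $t_n^-=0$.

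The system $\Sigma_0$ is a circuit of gates that evaluates $\varphi$. For $k\ge1$, the working interval of $\Sigma_k$ consists of eight consecutive steps:

1. Copy $I_k$ into two banks of new registers.
2. Using the first bank, write $(0,\xi_{k+1},\dots,\xi_n)$ into $I_{k-1}$.
3. Wait while $\Sigma_{k-1}$ runs. This step is the interval $[t_{k-1}^-,t_{k-1}^+]$.
4. Save $O_{k-1}$ in a new register.
5. Rewind $\Sigma_{k-1}$, in one slot $[t_0,t_0+1]$.
6. Using the second bank, write $(1,\xi_{k+1},\dots,\xi_n)$ into $I_{k-1}$.
7. Wait for time $t_{k-1}^+-t_{k-1}^-$.
8. Combine the saved bit with $O_{k-1}$, by AND or OR according to $Q_k$, and write the result into $O_k$.

Steps 1, 2, 4, 6 and 8 use $O(n)$ new gates. We pad steps 2 and 6 to equal length.

In the rewind, $J$ is the set of all particles of $\Sigma_{k-1}$. The target $\bar z$ puts each register at $1$ and each other particle at its free-flight position for the start of step 2. Let $\Sigma_k^\circ$ be $\Sigma_k$ without this clamp and opener, and let $L$ be the $\ell_1$ norm of the forces of $\Sigma_k^\circ$.

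**Margins.** List the gates in the following order, using the order of execution within each level:

- steps 1, 2 and 6 of levels $n,n-1,\dots,1$;
- the gates of $\Sigma_0$;
- steps 4 and 8 of levels $1,\dots,n$.

Every gate reads only unused registers or registers written by earlier gates in this list. Give the $i$th gate the parameter $8^{-(i-1)}$. The margin $8^{-i}$ that it produces then suffices for every later gate.

**Correctness.** Call $\Sigma_k$ *ready* if $I_k$ holds bits with the margins needed by the gates that read them, all its other registers are at $1$, and all its remaining particles are at their free-flight positions for time $t_k^-$. We prove two claims by induction on $k$.

(i) On $[0,t_k^-]$, free flight satisfies all constraints of $\Sigma_k$, even if the registers $I_k$ are moved arbitrarily within $[-1,1]$.

(ii) Started from a ready state, $\Sigma_k$ holds $F_k$ in $O_k$ after time $t_k^+-t_k^-$. From then on, moving $O_k$ within $[-1,1]$ does not affect the other particles of $\Sigma_k$.

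For $k=0$, both claims follow from Lemma 6. Let $k\ge1$.

For (i), the old constraints hold by induction, and those of the new gates hold by Lemma 6. Those of the rewind hold by Lemma 5(a), because the free flight of $J$ has speed at most $L$ and passes through $\bar z$ during $[0,t_0]$. Claim (i) for $k-1$ also shows that $\bar z$ is a feasible target.

For (ii), first follow the motion of $\Sigma_k^\circ$ through steps 1–4. By Lemma 6, each new gate acts on registers only during its own slot. By (i), $\Sigma_{k-1}$ does not interfere with steps 1 and 2, and it is ready when they end. By (ii), it computes $F_{k-1}(0,\xi_{k+1},\dots,\xi_n)$ in step 3 and does not interfere with step 4. This motion has speed at most $L$, and $z_J=\bar z$ at the start of step 2. By Lemma 5(a), it is also the motion of these particles in $\Sigma_k$ up to time $t_0$.

In step 5, the only constraints between $J$ and the rest of $\Sigma_k^\circ$ join registers to pushers that are below $-1$. These constraints are slack. So Lemma 5(b) restores $z_J=\bar z$, while the second bank and the saved bit stay in place.

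After step 5, the motion of $\Sigma_k^\circ$ again has speed at most $L$. By Lemma 5(c), the clamp does not affect it. Step 6 is as long as step 2, so by (i) it leaves $\Sigma_{k-1}$ ready, now with $\xi_k=1$. The equations of motion do not depend on time, so (ii) applies again in step 7. Step 8 then writes $F_k$.

Within $\Sigma_k$, the register $O_k$ is constrained only by its bounds and by the pusher that wrote it. That pusher now stays below $-1$. This completes the induction.

**The last gate.** The system $\Sigma_n$ is ready at time $0$. Add one more gate in the slot $[t_n^+,t_n^++1]$, with input $O_n$, one new output, and the next parameter $s$ in the sequence. Let $u$ be its pusher and put $T=t_n^++1$. Add the particle $o$ with the constraint $u\le o$. It enters (3) as a further input at position $0$.

If the formula is false, the calculation in B.6 gives $u\le-s/8$ at the meeting with the brake. This is the maximum of $u$, so $o$ never moves. If the formula is true, (3) reads $u+u^+/2=\theta\ge s/8$ at the meeting. Then $o$ is left at $u\ge s/12$.

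**Size.** There are polynomially many particles, say $d$. Each level doubles the length of the working interval and adds $O(n)$ to it, so $T$ has polynomial bit length. The same is true of the gate forces. Each of the $n$ rewinds multiplies the $\ell_1$ norm of the forces by $O(dT)$. So all data have polynomial bit length, and they are given by the explicit formulas above. ∎

### B.8 Proof of Lemma 4

The bound on $\eta$ puts all speeds in $[7/8,9/8]$ and makes all valuations non-negative. It also gives $\kappa\le9m/7\le8\Lambda$ and $|\eta Z_a(t)|\le t/8$.

**Demands at $\hat p$.** Let $t\le8T$. The owner of $b$ obtains the utility $(t+\eta Z_b)/2\ge0$ from her own type. Along an arc $a\to b$ she obtains $(t+\eta Z_a-\eta\Delta_{ab})/2$. This is no larger, and it is equal when the arc is tight. From any other type $a$ she obtains $(t+\eta Z_a)/2-V_a$. This is no larger either, because $\eta(Z_a-Z_b)/2\le T\le V_a$.

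So she demands her own type and the tails of all tight arcs into it. For $t\le T$ we have $\hat p>0$, so the idle buyers demand the null good.

**Shares.** For almost every $t$, write $\dot Z=G+f$. Then $f_{(j,\sigma)}=\sigma\nu_j$ and $|f_a|\le2\Lambda$. Assign the multiplier of each tight constraint to both of its arcs. This gives a flow $\lambda\ge0$ on tight arcs with
$$f_b=\sum_a\lambda_{ab}-\sum_c\lambda_{bc}.$$
After cycles are cancelled, the flow decomposes into paths of total weight $\|f\|_1/2\le2\Lambda^2$. Hence $\eta\sum_a\lambda_{ab}\le1$ for every $b$.

Let the owner of $b$ put the share $\eta\lambda_{ab}$ on type $a$ and the rest on type $b$, divided evenly between the two goods of each type. Each good of type $b$ then has excess supply $(1+\eta f_b)/2$.

**Comparison.** Let $q$ be the path from $P^0$ driven by these shares:
$$\dot q_b=-\tfrac12(1+\eta G_b)(1+\eta f_b)=\dot{\hat p}_b-\tfrac12\eta^2G_bf_b .$$
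On $[0,8T]$ we have $\|q-\hat p\|_\infty\le8\eta^2\Lambda^3$. Put $\delta=16\eta^2\Lambda^3$. Then $q$ is $\delta$-admissible for the owners on $[0,8T]$, and for all buyers on $[0,T]$.

Lemma 1 gives $p\ge q-\kappa\delta$ on $[0,8T]$ and $p\le q+\kappa\delta$ on $[0,T]$. Finally, $\kappa\delta+8\eta^2\Lambda^3\le E$. ∎

### B.9 Proof of Theorem 3

Begin with one unconstrained particle $z_1$ with force $1$ and starting point $0$, and put $T_0=1$. For $i=1,\dots,k$, add a rewind of the entire current system. Its target is the starting state, its time is $t_0=T_{i-1}$, and $L$ is the $\ell_1$ norm of the current forces. Put $T_i=2T_{i-1}+1$.

By Lemma 5, each new system runs the previous one on $[0,T_{i-1}]$ and again on $[T_{i-1}+1,T_i]$. So in the final system, $z_1$ alternates between $0$ and $1$ at the times $0,1,\dots,T_k=2^{k+1}-1$. This system has $2k+1$ particles.

Apply Lemma 4 with $T=T_k$ and all $V_a=T$. Take $\eta$ small enough that $E\le\eta/8$ and the speed ratio is at most $1+\eta_0$. The market has $8k+4$ goods. For $a=(1,+)$, the function
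$$\big(2(T-p_a(t))-t\big)/\eta$$
is within $1/4$ of $z_1(t)$ on $[0,T]$. It therefore has at least $2^{k+1}-1$ linear pieces. It is linear during each round and after the end of the auction, so there are at least $2^{k+1}-2\ge2^k$ rounds. ∎

### B.10 Proof of Theorem 4

**Membership.** In Algorithm 1, price $j$ is $P^0_j$ minus a multiple of $\varepsilon\alpha_j$. By Theorem 2, it is at least $-\kappa\varepsilon\alpha_{\max}$. So a run can be simulated, and its ticks counted, in polynomial space. This settles membership for (a). For (b), simulate with $\varepsilon$ small enough that $2W\kappa\varepsilon\alpha_{\max}<1/2$.

**The market.** Deciding a quantified Boolean formula is PSPACE-complete [20]. Given one, take the system of Lemma 3. Write $o$ and $u$ also for the types $(o,+)$ and $(u,+)$. Apply Lemma 4 with $V_o=4T$ and with $V_a=T$ for all other types.

Put $\beta=\eta s/24$. Choose $\eta\le1/(8\Lambda^2)$ so that $E\le\beta/4$ and the speed ratio is at most $1+\eta_0$. An $\eta$ of polynomial bit length suffices. Recall that $p(t)\ge P^*\ge0$.

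**How the auction ends.** No arc leaves the type $o$, so only its owner values it. Its speed is $1$. While $p_o>0$, its two goods have total excess supply at least $1$, so $p_o$ falls at rate at least $1/2$. Hence
$$p_o(t)\le4T-t/2\qquad(0\le t\le8T).\tag{4}$$

Now let $t\ge2T$. Let $S$ be the set of most expensive goods outside type $o$, and suppose that their price is positive. We claim that only the owners of the types in $S$ can demand them. The owner of $o$ obtains at least $T$ from her own type by (4), and less than $T$ from $S$. The owner of any other type outside $S$ strictly prefers her own, cheaper goods. Idle buyers prefer the null good.

Thus $S$ has excess supply at least $|S|/2$, and the highest price outside type $o$ falls at rate at least $7/16$. All prices outside type $o$ are therefore zero by time $6T$. Together with (4), this shows that $P^*=0$, and that $T^*\le8T$ is the first time at which all prices vanish.

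**A true formula.** Lemmas 3 and 4 give
$$p_o(T)\le\tfrac72T-\beta+E\le\tfrac72T-\tfrac34\beta.\tag{5}$$
The price keeps falling at rate at least $1/2$ until it vanishes. Hence $T^*\le8T-3\beta/2$.

The owner of $o$ must demand type $u$ at some time. Otherwise she would demand only her own type on $(0,T]$, since it gives her positive utility and all types other than $o$ and $u$ are worthless to her. Then $p_o(T)=7T/2$, contradicting (5).

**A false formula.** Now $Z_o\equiv0$, so Lemma 4 gives $p_o(t)\ge4T-t/2-\beta/4$ on $[0,8T]$. Hence $T^*\ge8T-\beta/2$.

Moreover, $Z_u-\Delta_{uo}$ is the position of the last pusher, which is at most $-s/8$. On $[0,8T]$, the owner of $o$ therefore obtains from type $u$ at most
$$t/2-\eta s/16+E<t/2.$$
By (4), she obtains at least $t/2$ from her own type. So she never demands type $u$. The two goods of type $u$ are always demanded together, so this and the true case prove (c).

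**Scaling.** Multiplying all valuations by $c>0$ replaces the limit path by $c\,p(t/c)$. Choose an integer $c$ of polynomial bit length that makes the valuations integral and satisfies $c\beta\ge8m^2+4$. Put
$$A=c\,(8T-3\beta/2),\qquad K=\lceil A\rceil+4m^2.$$
A true formula gives $T^*\le A\le K$. A false formula gives $T^*\ge A+8m^2+4\ge K+1$. This proves (b).

With $\varepsilon=1$ and speeds in $[7/8,9/8]$, Theorem 2 shows that every run ends within $4m^2$ of $T^*$. So every run takes at most $K$ ticks if the formula is true, and more than $K$ ticks if it is false. Finally, multiplying all valuations and speeds by a common denominator of the speeds makes the decrements integral and changes no choice in any run. This proves (a). ∎
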